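# The Asymmetric Maximum-Margin Bias Without Assuming Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunin, Yamamura, Ma and Ganguli showed that gradient flow on a quasi-homogeneous network selects a KKT point of an asymmetric maximum-margin problem, *provided that the normalized parameters converge*. We prove this convergence for all locally Lipschitz networks definable in the real exponential field, including ReLU networks with biases. Every normalized parameter of positive rate converges with finite total variation. The only possible obstruction is a rate-zero parameter tending to infinity, and this can occur. Convergence needs neither smoothness nor conditional separability, and it is never slower than the reciprocal of an iterated logarithm. We derive it from a stronger statement: all these training trajectories are approximated, to every order, inside one fixed Hardy field, isomorphic to the differentially algebraic transseries.

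## 1 Introduction

A classifier trained on an exponential loss keeps changing after it fits the data, and its parameters diverge. A description of its implicit bias must answer two questions: do the rescaled parameters have a limit, and what does the limit optimize? Kunin et al. (2022) answered the second question for quasi-homogeneous networks, whose parameters may scale at different rates. They assumed a positive answer to the first, and left its justification to future work.

In this work we answer the first question. Convergence of the direction $\theta/\|\theta\|$ is not enough. Lower-rate parameters can vanish in that direction while contributing to the output at leading order, so the trajectory must be controlled at scales far below its norm. We control it at every exponential-logarithmic scale.

## 2 Background and Related Work

**Homogeneous networks.** Soudry et al. (2018) identified the maximum-margin bias of linear classifiers. Nacson et al. (2019) and Lyu and Li (2019) obtained KKT conditions for homogeneous networks. Ji and Telgarsky (2020) proved directional convergence for definable homogeneous networks. Some tameness assumption is necessary, since smooth homogeneous models can circle forever (Lyu and Li, 2019, App. J).

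**Non-homogeneous networks.** Theorem 4.1 of Kunin et al. (2022) is our starting point. Cai et al. (2025) proved directional convergence for near-homogeneous networks under a stronger separability condition. Their theory concerns the leading homogeneous part of the network and excludes normalization layers.

**Gradient trajectories.** Kurdyka, Mostowski and Parusiński (2000) proved Thom's gradient conjecture. Do, Jentzen and Kuckuck (2026) treat its analogue at infinity, which concerns $\theta/\|\theta\|$.

The closest work in aim is the recent preprint arXiv:2612.33902 on non-oscillation of gradient trajectories of definable potentials. We have not compared its hypotheses with ours in detail. Wherever non-oscillation is available it gives the existence of limits, and we claim no priority for that conclusion in those cases. Our theorem treats nonsmooth subgradient curves. It also identifies their asymptotic scale and gives a rate, which non-oscillation by itself does not.

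**Methods.** We use the curves of least slope from Kurdyka (1998), and a bound on the speed of moving definable sets in the spirit of Daniilidis and Drusvyatskiy (2017). The main external input is the theory of $H$-closed fields of Aschenbrenner, van den Dries and van der Hoeven (2017), cited as ADH.

## 3 Defining the Models and the Asymptotic Scale

**Quasi-homogeneous models.** Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)\ne0$, with *rates* $\lambda_j\ge0$, and let $\psi_\alpha(\theta)=e^{\alpha\Lambda}\theta$. A model is $\Lambda$-quasi-homogeneous if $f(x;\psi_\alpha\theta)=e^\alpha f(x;\theta)$ for all $\alpha$. Write
$$\|\theta\|_\Lambda^2=\sum_j\lambda_j\theta_j^2,\qquad \|\theta\|_{\Lambda_{\max}}^2=\sum_{\lambda_j=\lambda_{\max}}\lambda_j\theta_j^2 .$$
The normalized parameters are $\hat\theta=\psi_{-\tau}\theta$, with $\tau$ chosen so that $\|\hat\theta\|_\Lambda=1$. For training data $(x_i,y_i)_{i\le n}$, put $q_i(\theta)=y_if(x_i;\theta)$ and $q_{\min}=\min_iq_i$.

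**Definable models.** *Definable* means first-order definable, with real parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. This covers affine and convolutional layers, ReLU, pooling, skip connections, softmax, and normalization layers. The last are locally Lipschitz when they have the usual positive stabilizing constant.

**The field $K$.** A *Hardy field* is a field of germs of real functions at $t=+\infty$ that is closed under differentiation. Its elements are eventually monotone and are ordered by eventual comparison. We fix a Hardy field $K\supset\mathbb R(t)$ isomorphic over $\mathbb R$, as an ordered differential field, to the field $\mathbb T^{\rm da}$ of differentially algebraic transseries. Such a field was constructed by van der Hoeven (2009).

The field $K$ is closed under $\exp$, $\log$ and integration. Every $h\in K$ tending to $+\infty$ satisfies
$$\log_r t\le h\le\exp_r t\quad\text{for some } r, \tag{1}$$
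where subscripts denote iteration.

## 4 Normalized Convergence and the Maximum-Margin Bias

We keep the first five assumptions of Kunin et al. (2022), with definability added to the second.

- **A1** (*Quasi-homogeneity*). The model is $\Lambda$-quasi-homogeneous.
- **A2** (*Regularity*). Each $f(x;\cdot)$ is locally Lipschitz and definable.
- **A3** (*Exponential loss*). $\mathcal L=\frac1n\sum_ie^{-q_i}$.
- **A4** (*Gradient flow*). The curve $\theta$ is locally absolutely continuous on $[0,\infty)$, and $\theta'\in-\partial\mathcal L(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential.
- **A5** (*Separability*). $\mathcal L(\theta(t_0))<1/n$ for some $t_0$.

Their theorem also assumes **A6**, that $\hat\theta(t)$ converges, and **A7**, that $\|\hat\theta\|_{\Lambda_{\max}}\ge\kappa>0$ for every $\theta$ separating the data.

**Theorem 4.1 (Normalized convergence and maximum margin).** *Assume A1–A5.*

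1. *Each coordinate $\hat\theta_j$ either converges, with*
$$\int_t^\infty|\hat\theta_j'|=O(1/\log_rt)\quad\text{for some integer } r,$$
*or has rate zero and tends to $+\infty$ or $-\infty$. Thus A6 always holds when $\Lambda$ is positive definite. In general it holds if and only if the rate-zero parameters are bounded along some sequence of times tending to infinity.*

2. *For every input $x$, the normalized prediction $f(x;\theta(t))/q_{\min}(\theta(t))$ has a limit in $[-\infty,\infty]$.*

3. *Suppose no rate-zero parameter tends to infinity, and let $\hat\theta_\infty=\lim\hat\theta$. Under A7, some $\psi_\alpha(\hat\theta_\infty)$ is a KKT point of*
$$\text{minimize }\tfrac12\|\theta\|^2_{\Lambda_{\max}}\quad\text{subject to }q_i(\theta)\ge1\ \ \forall i. \tag{P}$$
*More generally, suppose only that $q_{\min}(\hat\theta_\infty)>0$, and let $\lambda_*$ be the largest rate of a nonzero coordinate of $\hat\theta_\infty$. Then the same holds with objective $\frac12\sum_{\lambda_j=\lambda_*}\lambda_j\theta_j^2$ and the additional constraints $\theta_j=0$ for $\lambda_j>\lambda_*$.*

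**Significance.** For positive definite $\Lambda$, assumption A6 can simply be deleted. This includes unbalanced diagonal networks and sums of homogeneous networks. It also includes depth-$D$ ReLU networks with biases, where weights have rate $1/D$ and biases in layer $l$ have rate $l/D$. The last problem in part 3 is the one in Conjecture 5.1 of Kunin et al. (2022).

The exception for rate-zero parameters cannot be removed. Take $f=\theta_1\theta_2x$, $\Lambda=\mathrm{diag}(1,0)$, the single example $(1,1)$, and $\theta_1(0)=\theta_2(0)>0$. Then A1–A5 and A7 hold, but $\hat\theta_2=\theta_2\to\infty$.

**Intuition.** Observe the trajectory through a moving ball whose center and radius lie in $K$. In the coordinates of that ball, it still follows a gradient flow, now with a time-dependent potential. The next theorem says that the ball can be made as small as any element of $K$.

**Theorem 4.2 (Approximation to every order).** *Let $F:\mathbb R^m\to\mathbb R$ be locally Lipschitz and definable. Let $\theta$ be locally absolutely continuous on $[0,\infty)$, with $\theta'\in\partial F(\theta)$ almost everywhere and $|\theta|$ bounded by an element of $K$. For every positive $R\in K$ there is $c\in K^m$ such that $(\theta-c)/R\to0$ along a curve of finite length.*

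**Proof sketch.** Partition the positive elements of $K$ into
$$\mathcal U=\{R:\ \theta-c=O(R)\text{ for some }c\in K^m\}$$
and its complement $\mathcal B$. Both are closed under positive real multiples, and $\mathcal U\ne\emptyset$. App. B shows that a bounded curve $(\theta-c)/R$ has finite length. After recentering, we may therefore replace $O(R)$ by $o(R)$, and it suffices to prove $\mathcal B=\emptyset$.

Suppose $\mathcal B\ne\emptyset$. If one center works for every $R\in\mathcal U$, we compare the distance to that center with a scalar differential equation and reach a contradiction (App. C). Otherwise we construct a differentially algebraic extension of $K$ that ADH rule out (App. D). App. E deduces Theorem 4.1.

## 5 Conclusion

For definable quasi-homogeneous networks, normalized convergence follows from the dynamics unless a rate-zero parameter escapes. Three questions remain.

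**Degenerate limits.** We do not identify an optimization problem when $\hat\theta_\infty$ has zero margin or a rate-zero parameter diverges.

**Effective rates.** The integer $r$ in Theorem 4.1 may depend on the model and trajectory, and our proof does not compute it.

**Discrete time.** Our arguments concern gradient flow and do not cover finite step sizes.

## A More Details on Definability and the Field $K$

An element of an ordered field is *bounded* if its absolute value is below an integer, and *infinite* if it exceeds every integer. In $K$, the integrable germs are exactly the derivatives of bounded elements.

The letter $\gamma$ always denotes a positive non-integrable element of $K$, equivalently the derivative of an infinite element. Every integrable element is $o(\gamma)$. If $|h|\le M$ with $M$ infinite, then $|h'|\le2M'$, because $2M\pm h$ are infinite.

**Cited results.** Let $T_{\exp}$ be the theory of $\mathbb R_{\exp}$, and $T_e$ that of the real field with $\exp|_{[0,1]}$.

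- **R1.** $T_{\exp}$ is model complete and o-minimal (Wilkie, 1996). We use monotonicity, cell decomposition, definable choice and uniform finiteness in its models (van den Dries, 1998).
- **R2.** A model of $T_e$ is a model of $T_{\exp}$ if its restricted exponential extends to an increasing isomorphism from the additive group onto the positive multiplicative group, with $e^x>x^j$ for $x>j^2$ (Ressayre, 1993; van den Dries, Macintyre and Marker, 1994).
- **R3.** In a model of $T_{\exp}$, a tuple definable over $a$ extends to a nonsingular solution $y$ of a square system of integer polynomial equations in $a,e^a,y,e^y$ (Wilkie, 1996; Jones and Wilkie, 2008).
- **R4.** Value models of $T_e$ by their rings of bounded elements. Adjoining one element raises the rational rank of the value group by at most one, and by zero if it enlarges the residue field (van den Dries, 1997).
- **R5.** For $F$ locally Lipschitz and definable, and $x$ absolutely continuous, $(F\circ x)'=v\cdot x'$ for all $v\in\partial F(x)$, at almost every time (Davis et al., 2020).

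A *pre-$H$-field* is an ordered differential field with a convex valuation ring $\mathcal O$, with maximal ideal $\mathfrak o$, satisfying two conditions. First, $h>\mathcal O$ implies $h'>0$. Second, $h'/(g'/g)\in\mathfrak o$ whenever $h\in\mathcal O$ and $0\ne g\in\mathfrak o$. It is an *$H$-field* if $\mathcal O$ is the sum of the constant field and $\mathfrak o$. Hardy fields containing $\mathbb R$ are $H$-fields.

The field $K\cong\mathbb T^{\rm da}$ is $H$-closed in the sense of ADH. We use three consequences.

- **H1.** $K$ has no proper differentially algebraic $H$-field extension with constant field $\mathbb R$ (ADH, 16.0.3).
- **H2.** Every pre-$H$-field extension of $K$ embeds over $K$ in an elementary extension of the ordered valued differential field $K$ (ADH, §§10.5, 14.5, 16.2).
- **H3.** In a differentially algebraic pre-$H$-field extension of $K$, every element above $\mathcal O$ exceeds some infinite element of $K$ (ADH, 13.6.1, in the form of Theorem 1.3.1 of their 2024 paper).

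**Lemma A.1.** *Let a model of $T_{\exp}$ carry a derivation with $(e^h)'=e^hh'$, and let $K_0$ be a differential subfield closed under $\exp$. If $a'$ is definable over $K_0\cup a$, then every element definable over $K_0\cup a$ is differentially algebraic over $K_0$.*

*Proof.* Include the element and $a'$ in a tuple $y$ given by R3. Differentiating the system and inverting its Jacobian shows that $K_0(a,e^a,y,e^y)$ is a differential field. It has finite transcendence degree over $K_0$. ∎

**Lemma A.2 (Transfer).** *$K$ is a model of $T_{\exp}$. A first-order statement about $a\in K^p$ holds in $K$ if and only if it holds for $a(t)$ at all large $t$.*

*Proof.* The transseries form a model of $T_{\exp}$ (van den Dries, Macintyre and Marker, 1997). By Lemma A.1, $\mathbb T^{\rm da}$ is definably closed in it, hence is also a model.

For bounded $h$ with standard part $h_0$, the element $e^h$ is the unique solution of $y'=h'y$ with standard part $e^{h_0}$. The isomorphism with $K$ therefore preserves restricted exponentiation, and R2 applies to $K$. By model completeness, $K$ is an elementary substructure of every ultrapower of $\mathbb R_{\exp}$ along an ultrafilter containing all half-lines $[t,\infty)$. This proves the second claim. ∎

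Thus a $K$-definable object is also a time-dependent real object. By cell decomposition, a $K$-definable function is jointly $C^2$ in time and space, for large times and off a nowhere dense $K$-definable set. Its partial derivatives, including $\partial_t$, are $K$-definable.

**Lemma A.3.** *Suppose $\ell'=\alpha(t,\ell)$ and $k_-\le\ell\le k_+$ on a half-line, where $k_\pm\in K$ and $\alpha$ is $K$-definable and $C^1$ near this strip. Then $\ell\in K$.*

*Proof.* For $k\in K$ in the strip, $\alpha(k)-k'$ eventually has a fixed sign or vanishes. Scalar comparison and uniqueness give the same for $\ell-k$. If $\ell\notin K$, o-minimality then shows that the germs $h(t,\ell(t))$, with $h$ $K$-definable, form a Hardy field. Lemma A.1 and H1 give a contradiction. ∎

**Lemma A.4 (Area).** *Let $x_0,p_0,\Phi:W\to\mathbb R$ and $x,p:W\to\mathbb R^m$ be definable. Suppose that*
$$d\Phi=p_0\,dx_0+p\cdot dx$$
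*almost everywhere along each definable map from a planar open set into $W$. If $x$ stays in a ball of radius $r$ and $|p|\le H$, then the image of $(x_0,p_0)$ has area at most $CrH$. The constant $C$ is uniform in definable families.*

*Proof.* Choose a definable section over the image. All functions are $C^2$ off a null set, and there $dx_0\wedge dp_0=-\sum_jdx_j\wedge dp_j$. Each map $(x_j,p_j)$ has image of area at most $4rH$, and a uniformly bounded number of regular preimages per value. Apply the area formula. ∎

Let $L_r$ be the $r$-th iterate of $x\mapsto\log(1+x)$. The next proof adapts the extension argument of van den Dries, Macintyre and Marker (1994).

**Lemma A.5.** *For each definable family of positive $C^1$ functions $h$ on $[0,1]$, there is $r$ such that every member has a point with $|(L_rh)'|\le r$.*

*Proof.* The quantities $|(L_rh)'|$ decrease with $r$. If the claim fails, compactness gives a countable model $M$ and a member $h$ over $M$ with $|(L_rh)'|$ infinite everywhere, for every $r$. In an elementary extension, choose $x\in(0,1)$ whose standard part is not that of any element of $M$.

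Consider $T_e$-submodels $N\supset M\cup\{x\}$ that are closed under $\log$ and have the following property: each infinite element has an iterated logarithm within a bounded distance of $M$. The submodel generated by $M$ and $x$ qualifies. Indeed, by R4 its positive elements are elements of $M$ times units, and logarithms of positive units are $T_e$-definable. Take a maximal such $N$.

Suppose $y\in N$ and $e^y\notin N$. Then $e^y$ has a new valuation, since otherwise $y-\log z$ would be bounded for some $z\in N$, forcing $e^y\in N$. By R4, each positive element of the submodel generated by $N$ and $e^y$ has the form $ze^{qy}u$, with $z\in N$, $q\in\mathbb Q$ and $u$ a unit. Its logarithm lies in that submodel, within a bounded distance of $N$. This contradicts maximality.

Hence $N$ is a model of $T_{\exp}$ by R2, and it contains $h(x)$. So $|L_rh(x)-z|\le j$ for some $z\in M$ and integers $r,j$. This inequality holds on an interval around $x$ with endpoints in $M$, whose length is not infinitesimal. The mean value theorem gives a point where $(L_rh)'$ is bounded, a contradiction. ∎

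## B Finite Length in a Moving Frame

In Apps. B–D, $F$ and $\theta$ are as in Theorem 4.2. A *point* is a pair $(\vartheta,v)$ with $v\in\partial F(\vartheta)$. The pair $(\theta(t),\theta'(t))$ is a point for almost every $t$.

We use two kinds of differential fields $(E,D)$. The first is $(K,d/dt)$.

For the second, cut $K$ into nonempty lower and upper parts, each closed under adding real constants. A *zone* is an interval $[k_-,k_+]$ with one endpoint in each part. Let $E$ be the field of $K$-definable functions of a variable $k$, identified when they agree on a zone. It is an elementary extension of $K$ as a model of $T_{\exp}$. A statement holds in $E$ exactly when, for some zone and all large $t$, it holds for every real $k\in[k_-(t),k_+(t)]$.

Given $\alpha\in E$, put $D=\partial_t+\alpha\partial_k$. This is differentiation along the solutions of $k'=\alpha(t,k)$, which we call *leaves*. For $E=K$, references to zones and leaves should be ignored.

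**Lemma B.1.** *There is $C_0\ge1$, depending only on $F$, with the following property. Given $(E,D)$, $c\in E^m$ and $0<R\in E$, there are a zone and a starting time such that, along every later leaf segment in that zone on which $w=(\theta-c)/R$ satisfies $|w|\le1$,*
$$\int|w'|\,dt\le C_0 .$$

*Proof.* **Small errors.** Let $I$ consist of the $h\in E$ with $|h|\le|DB|$ for some bounded $B\in E$. It is a convex additive group, since $|DB_1|+|DB_2|=D(\pm B_1\pm B_2)$. On a narrow zone at late times, $B$ is close to its standard part and $DB$ has a fixed sign. So any given element of $I$ has arbitrarily small integral along leaves, uniformly.

Also $I\ne E$. This is clear for $K$. In the second case $\partial_kB$ is infinitesimal, because zones have infinite length. At any $k\in K$ in the zone, $\partial_tB+k'\partial_kB$ is integrable. Hence $|DB|\le|\alpha|+|k_-'|+|k_+'|+2$ for any fixed zone.

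It follows that a definable subset of $I$ is bounded by an element of $I$. Its supremum in absolute value is finite, and is at most twice the absolute value of one of its members.

**The potential.** For points with $\vartheta=c+Rw$ and $|w|\le1$, set
$$G=\frac{F(c+Rw)}{R^2}-\frac{Dc\cdot w}{R}-\frac{DR}{2R}|w|^2,\qquad g=\frac{v-Dc-(DR)w}{R}.$$
Let $\dot G$ be the derivative of $G$ along leaves at fixed $w$, computed with $v$ in place of $\nabla F$. By R5,
$$w'=g,\quad G'=|g|^2+\dot G\ \ \text{along }\theta;\qquad DG=g\cdot Dw+\dot G\ \ \text{at points over }E. \tag{2}$$

Let $s(y)$ be the minimum of $|g|$ on the level $G=y$. Choose a minimizer definably, with position $w(y)$. For all but finitely many $y$,
$$1=g\cdot\partial_yw\le s(y)\,|\partial_yw|_1 .$$
Let $\varphi$ be the primitive of $|\partial_yw|_1$ that vanishes at the lowest level. The coordinates of $w(y)$ have boundedly many monotone pieces, so $\varphi$ is definable and $0\le\varphi\le N$, where the integer $N$ depends only on $F$. Enlarging $N$, we have for every $\delta>0$:
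$$\{y:s(y)<\delta\}\text{ has at most }N\text{ components, each of length at most }N\delta. \tag{3}$$

Write $\varphi_D$ for the derivative at fixed $y$. Apply (2) to points over $E$, for which $w$ and $\varphi(G)$ are bounded. This gives $0<c_0\in I$ such that
$$|\varphi_D+\varphi_y\dot G|\le c_0(1+\varphi_y|g|)$$
off finitely many levels, and
$$|\dot G_1-\dot G_2|\le c_0(|g_1|+|g_2|)$$
for any two points on the same level.

**A Lyapunov function.** Put $\delta=2c_0$. Split the range of $G$, at finitely many $y_j\in E$, into intervals on which $\varphi$ is $C^1$ and either $s\ge\delta$ or $s<\delta$. Let $\chi$ be continuous and zero at the lowest level, with $\chi_y=\varphi_y$ on the first kind of interval and $\chi_y=1/\delta$ on the second. It is definable, and $0\le\chi\le N$. Below, $c_1$ is a sufficiently large element of $I$.

On the first kind of interval, $\chi-\varphi$ is a bounded element of $E$. Along $\theta$,
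$$(\chi(G))'\ge\varphi_y|g|(|g|-c_0)-c_1\ge|g|/2-c_1 .$$

On the second kind, each level has a point with $|g_2|<\delta$. By (2), the values $\chi_D+\dot G_2/\delta$ at such points lie in $I$. Comparing with that point gives, for some $c_2\in I$,
$$(\chi(G))'\ge\frac{|g|^2-c_0(|g|+\delta)}{\delta}-c_2\ge|g|/2-c_1,$$
where we used $|g|^2/\delta\ge|g|-\delta/4$.

On a level $y_j$, (2) gives $|\dot G-Dy_j|\le c_1|g|$. At almost every time with $G=y_j$ we have $G'=Dy_j$, and hence $|g|\le c_1$.

To integrate, treat each interval separately. Let $l$ be the increment of $\chi$ across it. Clip $\chi(G)-\chi(y_j)$ to $[\eta l,(1-\eta)l]$, with $\eta>0$ real. After shrinking the zone, $\chi$ is jointly continuous, and it is $C^1$ between the levels $y_j$. The clipped function is therefore locally absolutely continuous. Its derivative is at least $|g|/2-c_1$ where unclipped, and at least $-|Dl|$ elsewhere. Integrate, let $\eta\to0$, and sum over the intervals. The errors belong to $I$, so $C_0=2N+1$ works. ∎

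Taking $E=K$, every bounded curve $(\theta-c)/R$ has finite length and a limit $w_\infty$. Replacing $c$ by $c+Rw_\infty$ gives $\theta-c=o(R)$.

## C Proof of Theorem 4.2: A Common Center

Suppose $\mathcal B\ne\emptyset$, and some $c\in K^m$ satisfies $\theta-c=o(R)$ for all $R\in\mathcal U$. Put $\rho=\log|\theta-c|\in[-\infty,\infty)$. Use the cut with lower part $\log\mathcal B$ and upper part $\log\mathcal U$, and its field $E$. Then
$$\rho-k\to-\infty\ \text{ for upper }k,\qquad\limsup(\rho-k)=+\infty\ \text{ for lower }k. \tag{4}$$

Describe a point by
$$\vartheta-c=e^k\omega,\qquad v-c'=e^k(a\omega+h),\qquad|\omega|=1,\quad h\perp\omega,\quad\sigma=|h|.$$
Along the trajectory, $\rho'=a$ and $\omega'=h$. At fixed time, $\tilde F=F(\vartheta)-c'\cdot(\vartheta-c)$ satisfies
$$d\tilde F=e^{2k}(a\,dk+h\cdot d\omega). \tag{5}$$

In this appendix, an *$E$-point* is a point over $E$ on the sphere of radius $e^k$. For such a point $\partial_k\omega$ is infinitesimal. Fix $\varepsilon=1/(4e^2C_0)$. If the point has level $\tilde F=y\in E$, then (5) gives
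$$|a-e^{-2k}\partial_ky|\le\varepsilon\sigma/2. \tag{6}$$

Call $\alpha\in E$ *outward* if $\alpha(k)-k'$ is positive and non-integrable for all sufficiently large lower $k\in K$. The outward elements form an upper set. For any zone, the function of $k$ with constant value $k_+'$ is outward, while that with value $k_-'$ is not. Outwardness is unchanged by a real shift of the argument, or by adding $\pm t^{-2}$. It thus defines a cut $\beta$ of $E$ without endpoints.

**Lemma C.1.** *There are $\alpha_1<\beta<\alpha_2$ such that every $E$-point satisfies $\varepsilon\sigma\ge\min(a-\alpha_1,\alpha_2-a)$.*

*Proof.* Suppose not. Let $S(\alpha)$ be the least $\sigma$ among $E$-points with $a=\alpha$. For every $\alpha_1<\beta<\alpha_2$, the definable condition
$$\alpha_1<\alpha-\varepsilon S(\alpha),\qquad\alpha+\varepsilon S(\alpha)<\alpha_2$$
holds arbitrarily near $\beta$, and hence on an interval around $\beta$.

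Choose an interval $J$ around $\beta$ on which both functions $\alpha\mp\varepsilon S(\alpha)$ are monotone. They must be increasing. For example, if $\alpha-\varepsilon S(\alpha)$ were nonincreasing, its value at a non-outward $\alpha$ could serve as $\alpha_1$ and violate the condition. By the same reasoning, on $J$, the element $\alpha-\varepsilon S(\alpha)$ is outward whenever $\alpha$ is, and $\alpha+\varepsilon S(\alpha)$ is non-outward whenever $\alpha$ is non-outward. Consequently, for any $\alpha_1^*<\beta<\alpha_2^*$,
$$\varepsilon S(\alpha)\le\max(\alpha-\alpha_1^*,\ \alpha_2^*-\alpha)\qquad(\alpha\in J). \tag{7}$$

Choose the minimizers definably. Given a real $\eta>0$, shrink $J$ to $[\alpha_1,\alpha_2]$ so that their directions $\omega$ lie in one real ball of radius $\eta$. Apply (7) with
$$\alpha_1^*(k)=\max_\pm\alpha_1(k\pm1),\qquad\alpha_2^*(k)=\min_\pm\alpha_2(k\pm1).$$

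Fix a large time and a unit interval $[k_0,k_0+1]$ well inside a zone where these statements hold and $\alpha_1,\alpha_2$ are monotone. Let $a_1=\max\alpha_1$ and $a_2=\min\alpha_2$ on this interval. There $a_1\le\alpha_1^*<\alpha_2^*\le a_2$. So every $(k,a)$ in the rectangle $[k_0,k_0+1]\times[a_1,a_2]$ comes from a point with $\varepsilon\sigma\le a_2-a_1$ and $\omega$ in the small ball. By (5) and Lemma A.4,
$$e^{2k_0}(a_2-a_1)\le C\eta\,e^{2k_0+2}(a_2-a_1)/\varepsilon,$$
where $C$ depends only on $F$. This fails for small $\eta$. ∎

Fix such $\alpha_1,\alpha_2$. Call a lower $k\in K$ a *ceiling* if $\alpha_1<k'$ throughout $[k-1,k+1]$.

Ceilings are cofinal in the lower part. Indeed, cofinally many lower $k$ satisfy $\alpha_1(k)\le k'+\delta$ for some integrable $\delta>0$. By monotonicity this bound holds on $[k-4,k]$ or on $[k,k+4]$. One of $k\pm2-2\int_t^\infty\delta$ is then a ceiling.

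**Lemma C.2.** *There is a zone such that one of the following inequalities holds at almost all large times when $\rho$ is in that zone:*
$$\text{(a)}\ \ \rho'\le\alpha_1(t,\rho)+3\varepsilon|\omega'|,\qquad\text{(b)}\ \ \rho'\ge\alpha_2(t,\rho)-3\varepsilon|\omega'|.$$

*Proof.* Put $\mu=(\alpha_1+\alpha_2)/2$ and $d=\alpha_2-\alpha_1$. Call a point *rising* if $a-\mu>\varepsilon\sigma$, and *falling* if $\mu-a>\varepsilon\sigma$. Lemma C.1 says $\varepsilon\sigma\ge d/2-|a-\mu|$. Therefore:

- A non-rising point has $a\le\alpha_1+3\varepsilon\sigma$, and a non-falling point has $a\ge\alpha_2-3\varepsilon\sigma$.
- A rising or falling point has $|a-\mu|\ge d/4$.
- Any other point has $\varepsilon\sigma\ge d/4$.

It suffices to show that, within a zone, the trajectory eventually avoids either the rising or the falling points.

**Gaps between levels.** Let $y_+,y_-\in E$ be the levels of a rising and a falling point. By (6), $\partial_k(y_+-y_-)\ge e^{2k}d/4$. The difference has a fixed sign on a zone. Integrating over $[k-1,k]$ or $[k,k+1]$ gives
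$$|y_+-y_-|\ge\Delta:=\tfrac14e^{2k-2}\min_\pm d(k\pm1).$$
The rising and falling levels are definable subsets of $E$. They are therefore separated by finitely many gaps of length at least $\Delta$, containing levels of neither kind.

**A level in a gap is crossed upward.** Let $y\in E$ lie in a gap. Take a ceiling $k\in K$ near the cut. Then $|\mu(k)-k'|\le d(k)/2$, and $d(k)$ and $d(k\pm1)$ are non-integrable.

Consider a point over $K$ with radius $e^k$ and level $y(k)$. Along that curve of points, $\tilde F-y$ vanishes identically. Subtracting its derivative shows that the derivative of $\tilde F-y$ *along the flow* at this point is
$$e^{2k}\big[(a-e^{-2k}\partial_ky)(a-k')+h\cdot(h-\omega')\big].$$
Here $|a-k'|\le3\varepsilon\sigma$, the element $\sigma$ is non-integrable, and $|\omega'|$ is integrable. By (6), the expression is positive. Positivity of the flow derivative at all points of level $y(k)$ is a definable condition on $k$. It holds at cofinally many lower $k$, hence on a zone.

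**Extending the barrier inward.** Choose $N+1$ levels in the gap, spaced $\Delta/(N+2)$ apart, and a ceiling $k_0$ in their common zone. Use the potential $G$ of App. B over $K$, with center $c$ and radius $R=e^{k_0}$. On its boundary sphere, our levels become
$$Y=y(k_0)/R^2-k_0'/2 .$$
Their pairwise differences are non-integrable. By (3), at least one of them contains no point over $K$ in the ball with integrable $|g|$. On that level, (2) gives flow derivative
$$(G-Y)'=g\cdot(g-w')>0 .$$

For this level, define $H=(\tilde F-y)/R^2$ outside the ball and $H=G-Y$ inside. The formulas agree on the sphere. By (4), the trajectory eventually stays below the top of the zone. At each late zero of $H(t,\theta(t))$, the relevant flow derivatives are positive for every subgradient. Upper semicontinuity of $\partial F$ makes $H(t,\theta(t))$ strictly increasing nearby. Its sign is therefore eventually constant.

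Do this for every gap and shrink the zone above all the $k_0$. Whenever the trajectory visits this zone at a late time, it lies between the same consecutive barriers. That region cannot contain both rising and falling points. ∎

We now contradict (4) in each case of Lemma C.2.

**Case (a).** For a leaf $\ell$ of $\alpha_1$ in a sufficiently narrow zone, $\rho-\ell$ cannot pass from $-1$ to $1$ at late times. To see this, note that monotonicity gives $\alpha_1\le\ell'$ on $[\ell-1,\ell]$ or on $[\ell,\ell+1]$. Crossing that window requires $1\le3\varepsilon\int|\omega'|$. In the frame of radius $e^{\ell+1}$ we have $|\omega'|\le e^2|w'|$. Lemma B.1 bounds the right side by $3\varepsilon e^2C_0<1$.

The same argument over $K$ forbids late upward crossings of $[k-1,k+1]$ for a ceiling $k$ near the cut. By (4) and cofinality of ceilings,
$$\rho-k\to+\infty\quad\text{for every lower }k. \tag{8}$$

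Fix such a ceiling $k_0$ and a large time $t_1$. For large $T$, let $\ell_T$ be the leaf with $\ell_T(T)=\rho(T)-1$. Followed backward to $t_1$, it stays above $k_0$, because leaves cross ceilings only downward. It stays below $\rho+1$ by the preceding claim.

Along some sequence $T_j\to\infty$, these leaves converge locally uniformly to a leaf $\ell$ with $k_0\le\ell\le\rho+1$. Lemma A.3 gives $\ell\in K$, and $\ell$ is lower by (4). Choose a ceiling $k_1\ge\ell+1$. At a fixed sufficiently late time, $\ell_{T_j}<k_1$ for all large $j$, and this inequality persists afterwards. Thus $\rho(T_j)\le k_1(T_j)+1$, contradicting (8).

**Case (b).** Symmetrically, $\rho-\ell$ cannot pass from $1$ to $-1$ for a leaf $\ell$ of $\alpha_2$. Take a lower $k_0$ near the cut, beyond which $\alpha_2(k)>k'$ for all lower $k$. By (4), there is a late $T$ with $\rho(T)\ge k_0(T)+2$. The leaf with $\ell(T)=\rho(T)-1$ satisfies $k_0<\ell<\rho+1$ forever. It is therefore a lower element of $K$ with $\alpha_2(\ell)=\ell'$, a contradiction. ∎

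## D Proof of Theorem 4.2: No Common Center

Suppose now that $\mathcal B\ne\emptyset$ and there is no common center. A *frame* is a pair $(c,R)$ over $K$ with $\theta-c=o(R)$. We write $b=R'/R$.

Some coordinate $\theta_i$ has no common center. For each $y\in K$, choose a frame with $\theta_i-y\ne o(R)$. Then $\theta_i-y\sim c_i-y$, so
$$|\theta_i-y|\text{ is asymptotic to an element of }\mathcal U. \tag{9}$$
In particular, each $R\in\mathcal U$ has some $R_1\in\mathcal U$ with $R_1=o(R)$.

In every frame, $|w'|$ is integrable by Lemma B.1. So the sets of times where $\theta'\in\partial F(\theta)$ and $|w'|\le\gamma$, over all frames and all $\gamma$, have the finite intersection property together with the half-lines. Take an ultrafilter containing them. In the ultrapower ${}^*\mathbb R\succ K$, the trajectory gives a point $(\theta,v)$ with
$$|\theta-c|\le R,\qquad|v-c'-b(\theta-c)|\le R\gamma\qquad\text{for all frames and all }\gamma. \tag{10}$$
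Let $\mathcal S$ be the convex group of elements whose absolute value is at most $R\gamma$ for all $R\in\mathcal U$ and all $\gamma$. Constants in $O(\cdot)$ below are real.

Call the situation *narrow* if for every infinite $M\in K$ there is $R\in\mathcal U$ with $R/M\in\mathcal B$. Otherwise call it *wide*. Define the convex group $\mathcal N$ of *negligible* elements by
$$\mathcal N=\begin{cases}\{z:|z|\le r\text{ for some }r\in\mathcal B\}&\text{if narrow},\\ \{z:|z|\le R\text{ for all }R\in\mathcal U\}&\text{if wide}.\end{cases}$$
In both cases:
$$\text{if }0<\ell\notin\mathcal N\text{ and }M\in K\text{ is infinite, then }R\le M\ell\text{ for all sufficiently small }R\in\mathcal U. \tag{11}$$

### D.1 An approximating manifold

Choose a $K$-definable set of least dimension $d$ at negligible distance from $\theta$. By (9), $d\ge1$. After decomposing it and permuting coordinates, we may assume it is a $C^2$ graph $x(\xi)=(\xi,\phi(\xi))$ over an open set, with bounded Jacobian $J$. Its frontier has smaller dimension, so a nearest point gives
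$$\theta=x(\xi)+\nu,\qquad J^\top\nu=0,\qquad|\nu|\in\mathcal N.$$

This $\xi$ is *generic*: every $K$-definable set containing it contains a ball about it of non-negligible radius. Otherwise, following a segment to the boundary of that set or of the domain would put $\theta$ at negligible distance from a set of smaller dimension.

**Lemma D.1.** *Let $h$ be $K$-definable.*

1. *If $|h(\xi)|\le M\in K$, then $|\nabla h(\xi)|\le M/\ell$ for some $0<\ell\notin\mathcal N$.*
2. *If $h(\xi)>0$, then $|\nabla L_rh(\xi)|\le1/\ell$ for some $r\ge1$ and $0<\ell\notin\mathcal N$.*
3. *If $0\le h(\xi)\in\mathcal N$, then $\nabla h(\xi)$ is infinitesimal.*

*Proof.* Choose a ball of non-negligible radius on which the assumed bound or positivity holds. We may also require that the partial derivative largest at $\xi$ has a fixed sign and is monotone in its own direction. Along one of the two radii in that direction, its absolute value is at least its value at $\xi$. Integration gives part 1, and Lemma A.5 gives part 2.

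For part 3, suppose a partial derivative exceeds a real $\eta>0$ in absolute value. This holds with a fixed sign, together with $h\ge0$, on a ball of radius $\ell\notin\mathcal N$. Then $h(\xi)\ge\eta\ell$, a contradiction. ∎

For a frame, let $c_\xi$ be the first $d$ coordinates of $c$, and put $u=c_\xi'+b(\xi-c_\xi)$. If $\bar\xi\in K^d$ and $|\bar\xi-c_\xi|\le R$, then $(\bar\xi-c_\xi)/R$ has integrable derivative. Wherever $h$ is jointly $C^1$, it follows that
$$\big|(h(\bar\xi))'-(\partial_th+u\cdot\nabla h)(\bar\xi)\big|\le R\gamma\,|\nabla h(\bar\xi)|. \tag{12}$$
We use (12) as follows. Suppose an element of $K$ bounds $(h(\bar\xi))'$, from above or below, at all $K$-points of a definable set containing $\xi$. By transfer, it bounds $\partial_th+u\cdot\nabla h$ at $\xi$, up to the error $R\gamma|\nabla h(\xi)|$.

### D.2 A reduced differential equation

Let $E\subset{}^*\mathbb R$ be the field of elements definable over $K\cup\xi$.

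**Lemma D.2.** *There is $A\in E^d$ such that $A-u=O(R\gamma)$ for all sufficiently small frames and all $\gamma$.*

*Proof.* **A reference rate.** We first find $b_0\in K$ with $(b-b_0)\nu=O(R\gamma)$ for all small frames and all $\gamma$.

In the narrow case, take $r_0\in\mathcal B$ with $|\nu|\le r_0$, and put $b_0=r_0'/r_0$. Then $|(b-b_0)\nu|\le R|(r_0/R)'|\le R\gamma$.

In the wide case, $\mathcal U$ is closed under division by some infinite element. If it is not closed under division by an infinite $W$, then $\log W=\log(R/r)$ for some $R\in\mathcal U$ and $r\in\mathcal B$. Iterating logarithms and using (1), we find
$$W=\log(R_0/r_0),\qquad R_0\in\mathcal U,\quad r_0\in\mathcal B,\qquad\mathcal U/W=\mathcal U.$$
Put $b_0=R_0'/R_0$. For $R\le R_0$ we have $|b-b_0|\le2W'$. Moreover $W'\le\gamma W^2$ for all $\gamma$, so $W'|\nu|\in\mathcal S$. This proves the claim.

**Splitting the velocity.** Write
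$$v=\partial_tx+J\zeta+b_0\nu+g,\qquad J^\top g=0.$$
Applying (12) to $(x-c)/R$ gives $\partial_tx+Ju=c'+b(x-c)+O(R\gamma)$. Comparison with (10) yields
$$\zeta-u=O(R\gamma),\qquad|g|\in\mathcal S.$$

Put $\dot J=\partial_tJ+\zeta\cdot\nabla J$ and
$$P=J^\top(\partial_tx+J\zeta)-\dot J^\top\nu .$$
By (12), $\dot J=O(\gamma(1+R|\nabla J|))$. Lemma D.1 gives $|\nu||\nabla J|\le1$, so $|\dot J^\top\nu|\in\mathcal S$. Since $J^\top J$ has bounded inverse, it suffices to show that each coordinate of $P$ lies in $E+\mathcal S$.

The same formulas define $\nu,\zeta,g,P$ for any *triple* $(\vartheta,v,\xi)$ with $v\in\partial F(\vartheta)$ and $J^\top(\vartheta-x(\xi))=0$. At fixed time, differentiating $J^\top\nu=0$ and using R5 gives
$$d\big(F-\partial_tx\cdot\nu-\tfrac12b_0|\nu|^2\big)=P\cdot d\xi+g\cdot d\nu. \tag{13}$$

**The tangential velocity is determined.** Suppose $P_1\notin E+\mathcal S$. For a value $p$, consider the triples over our fixed $\xi$ with $P_1=p$. In the narrow case, let $B(p)$ be the infimum of $|g|$ subject to $|\nu|\le r_0$. In the wide case, let it be the infimum of $\max(|g|,W'|\nu|)$.

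Then $B(P_1)\in\mathcal S$, and $B$ is piecewise monotone with breakpoints in $E$. The distance from $P_1$ to these breakpoints exceeds some $H=R_1\gamma_1$, where $R_1\in\mathcal U$ and $\gamma_1$ is positive and non-integrable. Hence $B\le B(P_1)$ on an interval of length $H$.

For a base point $\tilde\xi$, let $r(\tilde\xi)$ be the infimum of those $r\ge0$ with the following property: the triples over $\tilde\xi$ with $|\nu|\le r$ and $|g|\le H$ realize an interval of values of $P_1$ of length $H/2$. This function is $K$-definable. We have just shown that $r(\xi)\in\mathcal N$. Indeed, it is at most $r_0$ in the narrow case, and at most every $R\in\mathcal U$ in the wide case.

Given a real $\eta>0$, Lemma D.1 and genericity give $r<\eta\ell$ on a ball about $\xi$ of some radius $\ell\notin\mathcal N$. Hold $\xi_2,\dots,\xi_d$ fixed. The triples with $|\nu|\le\eta\ell$ and $|g|\le H$ then cover area at least $\ell H$ in the $(\xi_1,P_1)$-plane. By (13) and Lemma A.4, applied at each time, this area is at most $C\eta\ell H$, with $C$ independent of $\eta$. This is impossible for small $\eta$. The other coordinates of $P$ are treated identically. ∎

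### D.3 The forbidden extension

Define a derivation on $E$ by
$$D(h(\xi))=(\partial_th+A\cdot\nabla h)(\xi).$$
It is well defined by genericity, and it extends the derivation of $K$. By Lemma A.1, $E$ is differentially algebraic over $K$. Let
$$\mathcal O=\{h\in E:|h|\le M\text{ for every infinite }M\in K\}.$$
This is a convex valuation ring, and $\mathcal O\cap K$ is the ring of bounded germs.

**Lemma D.3.** *$(E,D,\mathcal O)$ is a pre-$H$-field.*

*Proof.* Let $h\in\mathcal O$. Given $\gamma$, let $M=(\int\gamma)^{1/4}$, so that $M'=\gamma/(4M^3)$ is non-integrable. At $K$-points with $|h|\le M$, the derivative of $h$ is at most $2M'$ in absolute value. By Lemma D.1 and (11), $R|\nabla h|\le M^2$ in a small frame. Apply (12) and Lemma D.2 with $M'$ in place of $\gamma$:
$$|Dh|=O(M^2M')=O(\gamma/M).$$
Thus $Dh/\gamma$ lies in the maximal ideal for every $\gamma$.

Now let $h\ge M$, where $M\in K$ is infinite. Choose $r$ as in Lemma D.1, and put $G=L_rh$ and $M_1=L_rM$. At $K$-points with $h\ge M$, the element $G-M_1/2$ is infinite, so $G'\ge M_1'/2$. In a small frame, $R|\nabla G|\le M_1^{1/4}$. Apply (12) and Lemma D.2 with $\gamma=M_1'/M_1^{1/2}$ to get $DG\ge M_1'/4$. Therefore
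$$Dh/h\ge M_1'/4,$$
a positive non-integrable element of $K$. These two estimates give both axioms. ∎

**The wide case.** We claim that every element of $\mathcal O$ is bounded. Let $h\in E$ be infinite. By Lemma D.1 and genericity, $L_rh$ varies by at most $1$ on a ball about $\xi$ with radius in $\mathcal U$. This ball contains a $K$-point, at which $L_rh$ is an infinite element of $K$. Hence $h\notin\mathcal O$.

Each element of $\mathcal O$ is therefore a real number plus an infinitesimal. By Lemma D.3, $E$ is an $H$-field with constant field $\mathbb R$. Since $\xi\notin K^d$, this contradicts H1.

**The narrow case.** The coordinate $x_i(\xi)\in E$ is a zero of a nonzero differential polynomial $\Pi$ over $K$. It is within $R$ of $c_i$ in every frame. By H2, $\Pi$ therefore has zeros in $K$ within $O(R)$ of $\theta_i$, for every $R\in\mathcal U$.

Given an infinite $M\in K$, take $R\in\mathcal U$ with $R/M\in\mathcal B$. Using (9), choose zeros $y_1,y_2,y_3\in K$ successively so that
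$$|\theta_i-y_1|=o(R),\qquad|\theta_i-y_{j+1}|=o(|\theta_i-y_j|).$$
By (9), each of these distances dominates $R/M$. So $|y_1-y_3|/|y_2-y_3|$ is infinite and at most $M$.

By compactness, an elementary extension of the ordered valued differential field $K$ contains three zeros of $\Pi$ whose ratio is above its valuation ring but below every infinite element of $K$. They generate a differentially algebraic pre-$H$-field extension of $K$, contradicting H3.

Both cases are impossible. Together with App. C, this gives $\mathcal B=\emptyset$. Lemma B.1 now proves Theorem 4.2. ∎

## E Proof of Theorem 4.1

We use the identities of Kunin et al. (2022, Lemmas A.2 and A.3):
$$\partial q_i(\psi_\alpha\theta)=e^{\alpha(I-\Lambda)}\partial q_i(\theta),\qquad h\cdot\Lambda\theta=q_i(\theta)\ \text{ for }h\in\partial q_i(\theta).$$
By R5, $\mathcal L'=-|\theta'|^2$. Thus $\int|\theta'|^2<\infty$ and $|\theta|=o(\sqrt t)$, so Theorem 4.2 applies to $F=-\mathcal L$.

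For $t\ge t_0$, put $Q=\log(1/(n\mathcal L))>0$. Then $Q\le q_{\min}\le Q+\log n$, and
$$V:=\tfrac12(\|\theta\|_\Lambda^2)'=\tfrac1n\sum_ie^{-q_i}q_i\ge\mathcal LQ .$$
If $\mathcal L$ had a positive limit, $\|\theta\|_\Lambda^2$ would grow at least linearly. Hence $\mathcal L\to0$ and $Q\to\infty$.

**Part 1.** The map $\Phi(\theta)=\hat\theta$ is definable and smooth on $\{\|\theta\|_\Lambda>0\}$. For large $t$, the point $\theta(t)$ lies in the compact set
$$\{\|\vartheta\|_\Lambda\ge\|\theta(t_0)\|_\Lambda,\ |\vartheta|\le t\}.$$
On a small neighborhood of this set, the first two derivatives of $\Phi$ are bounded by a definable function $M(t)$. Its germ lies in $K$.

Apply Theorem 4.2 with $R=1/\exp_lt$, taking $l$ so large that $M(R+|R'|)\le e^{-t}$. This is possible by (1). Write $\theta=c+Rw$. Since $|c|\le2t$, the derivative $c'$ is bounded. Hence $\Phi(\theta)-\Phi(c)\to0$, and
$$|(\Phi(\theta)-\Phi(c))'|=O\big(e^{-t}(1+|w'|)\big).$$
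The total variation of this difference after time $t$ is $O(e^{-t})$.

Each coordinate of $\Phi(c)$ belongs to $K$ and is eventually monotone. It either tends to $\pm\infty$ or, by (1), is within $1/\log_rt$ of its limit for some $r$. Positive-rate coordinates of $\hat\theta$ are bounded because $\|\hat\theta\|_\Lambda=1$. This proves part 1.

**Part 2.** Take $\Phi=f(x;\cdot)/q_{\min}$. Its modulus of continuity near the compact set $\{q_{\min}\ge1,\ |\vartheta|\le t\}$ is definable in $t$. For sufficiently small $R\in K$, Theorem 4.2 therefore gives $\Phi(\theta)-\Phi(c)\to0$. The germ $\Phi(c)\in K$ has a limit in $[-\infty,\infty]$.

**Part 3.** We first show that A7 implies $q_{\min}(\hat\theta_\infty)>0$, using the margin estimate of Kunin et al. (2022, Lemma 4.1). By Cauchy–Schwarz,
$$(\log Q)'=\frac{|\theta'|^2}{\mathcal LQ}\ge\frac{V}{|\Lambda\theta|^2}\ge\frac{(\log\|\theta\|_\Lambda)'}{\lambda_{\max}} .$$
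So $Q\ge C\|\theta\|_\Lambda^{1/\lambda_{\max}}\ge C\kappa^{1/\lambda_{\max}}e^\tau$ for some $C>0$. This bounds $q_{\min}(\hat\theta)$ away from zero. A7 also gives $\lambda_*=\lambda_{\max}$. It remains to prove the more general statement.

Put $z=Q^{-\Lambda}\theta$. Since $q_{\min}(z)\to1$, the curve $z$ converges to $z^*=\psi_\alpha(\hat\theta_\infty)$, where $\alpha=-\log q_{\min}(\hat\theta_\infty)$. The point $z^*$ is feasible, and $\lambda_*>0$. The flow can be written as
$$\theta_j'=\mathcal LQ^{1-\lambda_j}G_j,\qquad G\in\sum_i\frac{e^{-q_i(\theta)}}{n\mathcal L}\,\partial q_i(z).$$
The weights of inactive constraints tend to zero. By upper semicontinuity, $G$ approaches the compact convex set
$$\mathcal C=\mathrm{conv}\bigcup_{q_i(z^*)=1}\partial q_i(z^*).$$

Average $G$ over $[t_0,T]$ with respect to $d\mu=\mathcal LQ^{1-\lambda_*}dt$. If $\lambda_j=\lambda_*$, then
$$\int G_j\,d\mu=Q(T)^{\lambda_*}(z_j^*+o(1)).$$
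Some such $z_j^*$ is nonzero, so the total mass is at least a constant times $Q(T)^{\lambda_*}$. If $\lambda_j<\lambda_*$, integration by parts with $\theta_j=O(Q^{\lambda_j})$ gives
$$\int G_j\,d\mu=\int Q^{\lambda_j-\lambda_*}\,d\theta_j=o(Q(T)^{\lambda_*}).$$

A subsequential limit $\bar G$ of the averages lies in $\mathcal C$. For some $\eta\ge0$, it satisfies $\bar G_j=\eta z_j^*$ when $\lambda_j=\lambda_*$, and $\bar G_j=0$ when $\lambda_j<\lambda_*$. Euler's identity gives $\bar G\cdot\Lambda z^*=1$, so $\eta>0$.

Thus $(\lambda_*/\eta)\bar G$ is a nonnegative combination of active subgradients that equals the gradient of the objective on all coordinates of rate at most $\lambda_*$. Multipliers for the equality constraints absorb the remaining coordinates. These are the KKT conditions. ∎
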